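# Robust Observation Selection without Submodularity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Observation Selection; Experimental Design; Minimax Risk; Value of Information; Hardness of Approximation

## Abstract

Observations are usually bought in order to make a decision, and one would like that decision to be good whatever the true state of the world. Guarantees for robust observation selection rest on submodularity, which the risk of a decision generally lacks. We show that a logarithmic guarantee holds without it. Consider any explicitly given finite model with $m$ states, conditionally independent observations and losses in $[0,1]$. Our randomized polynomial-time algorithm selects $O(k\log m/\varepsilon^2)$ observations whose worst-case risk is at most $(\sqrt{\mathrm{OPT}_k}+\varepsilon)^2$, where $\mathrm{OPT}_k$ is the smallest worst-case risk of $k$ observations. The worst case may range over states, priors and loss functions. The size bound depends neither on the noise nor on the number of objectives. We prove that it is optimal up to an absolute constant, for every small fixed $\varepsilon$, unless NP $\subseteq$ BPP. The method extends to squared error, and to experimental design under $J$ linearized models with $d$ parameters each. There, if experiments can be repeated, $O(k(d+\log J))$ of them match the best $k$ under any monotone design criteria.

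## 1 Introduction

A water utility places sensors in order to decide which valves to close. A biologist runs experiments in order to estimate a rate constant. In both cases the observations are chosen in advance, and they should lead to a good decision under every contamination event or parameter value. The quantity of interest is the *worst-case risk* of that decision.

Krause, McMahan, Guestrin and Gupta (2008) gave a general algorithm for robust selection. For integer-valued monotone submodular objectives, their SATURATE algorithm matches the best $k$ observations using logarithmically more. However, reduction in risk is not submodular, even in naive Bayes models (Krause and Guestrin, 2009), and variance reduction is submodular only under additional conditions (Das and Kempe, 2008). One must therefore assume submodularity, or optimize a surrogate and lose the guarantee on the decision.

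In this paper, we treat the worst-case risk directly and determine the price of optimizing it efficiently. Our contributions are as follows:

- We give an algorithm, REWEIGHT, for finite models with $m$ states, conditionally independent observations and losses in $[0,1]$. With $O(k\log m/\varepsilon^2)$ observations, it brings the square root of the worst-case risk within $\varepsilon$ of its optimum for $k$ observations (Theorem 6).
- We prove a matching NP-hardness result. It captures the *product* of $\log m$ and $1/\varepsilon^2$, for every small fixed $\varepsilon$ (Theorem 7).
- For squared error with bounded targets, we obtain risk $(1+\varepsilon)\mathrm{OPT}_k+\beta$ with $O(k\log(m/\beta)/\varepsilon)$ observations (Theorem 8).
- We remove the submodularity assumption from robust linearized experimental design, with a size factor of $O((d+\log J)/\varepsilon)$ for $J$ models in dimension $d$ (Theorem 9).

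Section 2 states the problem, and Section 3 shows why two natural approaches fail. Section 4 develops the algorithm, and Section 5 shows that it cannot be improved. Sections 6 and 7 give examples and extensions, Section 8 discusses related work, and Section 9 concludes. The proofs are collected in the Appendix.

## 2 Robust Decision-theoretic Observation Selection

We first define the risk in a single decision problem (Section 2.1), and then its robust version (Section 2.2).

### 2.1 Selecting Observations for a Decision

The world is in an unknown state $\theta\in\Theta$, where $|\Theta|=m\ge2$. There is a set $\mathcal V$ of $n$ possible observations. Observation $s$ has a finitely valued outcome $X_s$ with law $P_s^\theta$, and the outcomes are independent given $\theta$. The laws are arbitrary, and may be deterministic. Each observation can be made once; repeatable observations are listed several times.

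Having seen $X_{\mathcal A}=(X_s)_{s\in\mathcal A}$, we apply a possibly randomized rule $\delta$ to choose a decision from a finite set $\mathcal D$. For a prior $p$ on $\Theta$ and a loss $L:\Theta\times\mathcal D\to[0,1]$, the *Bayes risk* of $\mathcal A$ is

$$R_{p,L}(\mathcal A)=\min_\delta\ \mathbb E_{\theta\sim p}\,L(\theta,\delta(X_{\mathcal A})).$$

### 2.2 The Robust Decision-theoretic Observation Selection (RDOS) Problem

We are given a list of *tasks*. Task $j$ has a loss $L_j$ and a finite set $\Pi_j$ of priors. The decision maker knows the task, but does not know which prior applies. The *worst-case risk* and its optimum are

$$R(\mathcal A)=\max_j\ \min_\delta\ \max_{p\in\Pi_j}\ \mathbb E_{\theta\sim p}\,L_j(\theta,\delta(X_{\mathcal A})),\qquad \mathrm{OPT}_k=\min_{|\mathcal A|\le k}R(\mathcal A),$$

where $1\le k\le n$. With one task whose priors are all the point masses, $R$ is Wald's *minimax risk*. With one prior per task, $R$ is the worst of several Bayes risks.

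We call $(p,L_j)$ a *scenario* if $p$ is a mixture of priors in $\Pi_j$. Every scenario satisfies $R_{p,L}(\mathcal A)\le R(\mathcal A)$.

The input consists of rational tables of the laws, priors and losses. We ignore rounding in square roots and exponentials, for which polynomially many bits suffice. "With high probability" means with probability $1-\zeta$, for any chosen $\zeta>0$, at a cost in time polynomial in $\log(1/\zeta)$.

## 3 Failure of Greedy Selection and of Surrogate Criteria

One might apply SATURATE to the reduction in risk and hope for the best. This fails with four states. Let $\theta=(y,z)$ be two uniform bits, and let the task be to guess $y$. One observation reveals $z$ and another reveals $y\oplus z$, so $\mathrm{OPT}_2=0$. Add many decoys, each of which reveals $y$ with a tiny probability and otherwise reveals nothing. Given any set of decoys, another decoy lowers the risk, while neither useful observation does. Greedy selection, with or without truncation, therefore fills its budget with decoys, and its risk stays near $1/2$.

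One might instead optimize a measure of information that ignores the loss. For minimax risk, every such method fails. Let $\Theta=\{1,\dots,m\}$, and let observation $s<m$ reveal whether $\theta\le s$. The task is to decide whether $\theta\le s^*$, so $\mathrm{OPT}_1=0$. A set omitting $s^*$ cannot distinguish the states $s^*$ and $s^*+1$, and has minimax risk at least $1/2$. A set that works for every loss must thus contain all $m-1$ observations.

Hence an algorithm has to consult the loss, but it cannot rely on marginal changes in risk.

## 4 The Adversarial Reweighting Algorithm

We score an observation by how badly we could *simulate* it in the current worst scenario. Define the squared Hellinger distances

$$h_s(\theta,\theta')=1-\sum_x\sqrt{P_s^\theta(x)P_s^{\theta'}(x)}\in[0,1],\qquad h_{\mathcal A}=\sum_{s\in\mathcal A}h_s.$$

Fix a set $\mathcal A$ and a prior $p$. Draw $\theta\sim p$, observe $X_{\mathcal A}$, and draw a fresh sample $\theta'$ from the posterior given $X_{\mathcal A}$. We call $(\theta,\theta')$ the *posterior pair*. The *residual* of an observation is

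$$g_s=\mathbb E\,h_s(\theta,\theta')\ \text{ for } s\notin\mathcal A,\qquad g_s=0\ \text{ for } s\in\mathcal A.$$

We write $g(\mathcal B)=\sum_{s\in\mathcal B}g_s$. Our first lemma takes the place of submodularity: the advantage of any competing set is controlled by a sum over its elements.

**Lemma 1** *For every loss $L$ with values in $[0,1]$ and every $\mathcal B\subseteq\mathcal V$,*

$$\sqrt{R_{p,L}(\mathcal A)}\le\sqrt{R_{p,L}(\mathcal B)}+\sqrt{2g(\mathcal B)}.$$

Next, we need small residuals even though the adversary chooses $p$ after seeing $\mathcal A$. Under every prior, the posterior pair is close on the selected observations.

**Lemma 2** *For every $\mathcal A$ and $p$, the posterior pair satisfies $\mathbb E\,e^{h_{\mathcal A}(\theta,\theta')}\le m$.*

If $\mathcal A$ is random, closeness on $\mathcal A$ implies closeness on a typical unselected observation.

**Lemma 3** *Let $w$ be a probability vector on $\mathcal V$, and let $N>0$. Include each $s$ in $\mathcal A$ independently with probability $1-e^{-Nw_s}$. With probability at least $1/4$,*

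$$|\mathcal A|\le2N\quad\text{and}\quad N\sum_{s\notin\mathcal A}w_sh_s(\theta,\theta')\le2h_{\mathcal A}(\theta,\theta')+8\ln m\quad\text{for all }\theta,\theta'.\tag{4.1}$$

Condition (4.1) can be checked efficiently and involves no prior. By Lemma 2 and Jensen's inequality, it implies

$$\sum_sw_sg_s\le\frac{10\ln m}{N}\qquad\text{for all priors simultaneously.}\tag{4.2}$$

This is why our bound does not depend on the number of objectives. We also need to find a nearly worst scenario, which is a standard computation.

**Lemma 4** *Given $\mathcal A$ and $\xi>0$, in time polynomial in the input size and $1/\xi$ one can find, with high probability, a scenario with $R_{p,L}(\mathcal A)\ge R(\mathcal A)-\xi$, a number $v$ with $|v-R(\mathcal A)|\le\xi$, and efficiently computable decision rules with worst-case risk at most $R(\mathcal A)+\xi$.*

Inequality (4.2) bounds a weighted average of the residuals, whereas Lemma 1 needs their sum over an unknown optimal set. Algorithm 1 closes this gap by moving weight toward observations with large residuals.

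> **REWEIGHT** $(k,\varepsilon)$
>
> Set $\gamma\leftarrow\varepsilon^2/(48k)$, $N\leftarrow10\ln m/\gamma$, $\xi\leftarrow\varepsilon^2/16$ and $T\leftarrow\lceil\ln(2n)/\gamma\rceil$. Let $w^1$ be uniform.
>
> **for** $t=1,\dots,T$ **do**
>
> 1. Sample $\mathcal A_t$ from $w^t$ as in Lemma 3, repeating until (4.1) holds.
> 2. Use Lemma 4 to find a scenario $(p_t,L_t)$ and an estimate $v_t$ of $R(\mathcal A_t)$.
> 3. By sampling, find $\hat g^t\in[0,1]^{\mathcal V}$ within $\gamma$, in every coordinate, of the residuals $g^t$ of $(\mathcal A_t,p_t)$.
> 4. Set $w_s^{t+1}\propto w_s^t(1+\hat g_s^t)$.
>
> **return** the set $\mathcal A_t$ with the smallest $v_t$, and its decision rules.

Algorithm 1: The adversarial reweighting algorithm.

**Lemma 5** *Suppose that in every round $g^t\in[0,1]^{\mathcal V}$ satisfies $\sum_sw_s^tg_s^t\le\gamma$, and that $T$, $\hat g^t$ and $w^t$ are as in Algorithm 1. Then $\frac1T\sum_tg_s^t\le6\gamma$ for every $s$. In particular, every set $\mathcal B$ with $|\mathcal B|\le k$ has $g^t(\mathcal B)\le6k\gamma$ in some round.*

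The algorithm returns the set from a single round, so the number of rounds affects only its running time.

**Theorem 6** *For every RDOS instance and $\varepsilon\in(0,1]$, with high probability* REWEIGHT *runs in time polynomial in the input size and $1/\varepsilon$, and returns a set $\mathcal A$ with*

$$\sqrt{R(\mathcal A)}\le\sqrt{\mathrm{OPT}_k}+\varepsilon\qquad\text{and}\qquad|\mathcal A|=O\!\left(\frac{k\ln m}{\varepsilon^2}\right).$$

*The returned decision rules satisfy the same risk bound.*

In particular, $O(k\ln m/\varepsilon^2)$ observations give risk at most $\mathrm{OPT}_k+\varepsilon$. Likewise, $O(k\ln m/\varepsilon)$ observations give risk at most $2\,\mathrm{OPT}_k+\varepsilon$.

## 5 Hardness of Improving the Bicriterion Guarantee

Set cover suggests that a factor $\ln m$ is needed. One might still hope for a size factor such as $\ln(m/\varepsilon)$, as in submodular covering, or at least $\ln m+1/\varepsilon^2$. Neither is attainable.

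**Theorem 7** *There is an absolute constant $c>0$ such that the following problems are NP-hard, already with a single task, for all fixed rational parameters in the stated ranges.*

*(a) For $\rho\ge0$ and $\varepsilon>0$ with $\rho+2\varepsilon\le1/2$: distinguish $\mathrm{OPT}_k\le\rho^2$ from the case that $R(\mathcal A)>(\rho+\varepsilon)^2$ whenever $|\mathcal A|\le ck\ln m/\varepsilon^2$.*

*(b) For minimax risk, $0<\varepsilon\le1/5$ and $r=(1-5\varepsilon)/2$: distinguish $\mathrm{OPT}_k\le r$ from the case that $R(\mathcal A)>r+\varepsilon$ whenever $|\mathcal A|\le ck\ln m/\varepsilon^2$.*

*(c) For minimax risk and $0<\varepsilon\le1/5$: distinguish $\mathrm{OPT}_k=0$ from the case that $R(\mathcal A)>\varepsilon$ whenever $|\mathcal A|\le ck\ln m/\varepsilon$.*

By Lemma 4, the risk of a given set can be estimated. So an algorithm as in Theorem 6, with error $\varepsilon/2$ and size $ck\ln m/\varepsilon^2$, would imply NP $\subseteq$ BPP. Parts (b) and (c) show that the two consequences stated after Theorem 6 are also tight, even for classical minimax risk.

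The reduction encodes Label Cover in a guessing game about hidden signs. Independent signs would require too many states. We use pseudorandom signs, which behave like independent ones until roughly $\ln m$ units of information about them have been collected. Each relevant observation supplies only about $\varepsilon^2$ units, which gives the product $\ln m/\varepsilon^2$.

## 6 Examples of RDOS Problems

### 6.1 Nonlinear Experimental Design

Let $\Theta$ be a grid of parameter values, and let $X_s$ be the quantized response to experiment $s$. Theorem 6 bounds the actual minimax risk on this grid, for any bounded loss. It needs no linearization and no large-sample approximation. With $G$ grid points for each of $d$ parameters, $\ln m=d\ln G$.

### 6.2 Feature Selection under Unknown Class Proportions

Let $\theta$ be the class in a naive Bayes model, or the component in a mixture of such models. With zero-one loss, $R(\mathcal A)$ is the classification error under the least favorable mixture weights. Additional tasks can represent other misclassification costs.

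### 6.3 Responding to Outbreaks with Faulty Sensors

Let $\theta$ be the contamination event, and let the decision be an intervention. Sensors may miss events or raise false alarms. To allow up to $\tau$ undetected faulty sensors, add their identities and reported values to the state. For fixed $\tau$ and a bounded number of outcomes, the instance remains of polynomial size, and $\ln m$ grows by $O(\tau\log n)$.

## 7 Extensions

Other choices of residual give stronger guarantees for particular objectives.

### 7.1 Squared Error

Suppose task $j$ is to estimate a vector $f_j(\theta)$, with loss $\|f_j(\theta)-a\|^2$ for an estimate $a$ in the convex hull of $f_j(\Theta)$. With one prediction task per location and a common prior, $R(\mathcal A)$ is the maximum expected predictive variance.

**Theorem 8** *Suppose every task has squared loss and every $f_j(\Theta)$ has diameter at most one. For $\varepsilon,\beta\in(0,1]$, a randomized algorithm finds, with high probability and in time polynomial in the input size, $1/\varepsilon$ and $1/\beta$, a set with*

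$$R(\mathcal A)\le(1+\varepsilon)\mathrm{OPT}_k+\beta\qquad\text{and}\qquad|\mathcal A|=O\!\left(\frac{k\ln(m/\beta)}{\varepsilon}\right).$$

By Theorem 7(c), the logarithmic dependence on $1/\beta$ does not extend to general losses unless NP $\subseteq$ BPP.

### 7.2 Linearized Models and Information Matrices

Krause et al. (2008, Section 6.3) linearize a model around each of $J$ parameter estimates. In model $j$, experiment $s$ has a positive semidefinite $d\times d$ information matrix $M_{j,s}$. Put $M_j(\mathcal A)=\sum_{s\in\mathcal A}M_{j,s}$.

A criterion $\Phi_j$ is *monotone* if $M\succeq M'$ implies $\Phi_j(M)\ge\Phi_j(M')$. Written as quantities to be maximized, the A-, c-, D-, E- and G-criteria are all monotone, with or without a Gaussian prior.

**Theorem 9** *Let $\Phi_1,\dots,\Phi_J$ be monotone criteria given by evaluation oracles, and let $\varepsilon\in(0,1)$. In expected time polynomial in the input size and $1/\varepsilon$, one can find a set with*

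$$\min_j\Phi_j\!\left(\frac{M_j(\mathcal A)}{1-\varepsilon}\right)\ge\max_{|\mathcal B|\le k}\min_j\Phi_j(M_j(\mathcal B))\qquad\text{and}\qquad|\mathcal A|=O\!\left(\frac{k(d+\ln J)}{\varepsilon}\right).$$

If experiments can be repeated, take $\varepsilon=1/2$ and run each selected experiment twice. The resulting design is at least as good as the optimum.

Without repetition, we obtain a $(1-\varepsilon)$ fraction of the optimum whenever the criteria are also concave and $\Phi_j(0)\ge0$. This includes the variance reduction $\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma^{-1}+M)^{-1}$ used by Krause et al., whether or not it is submodular. No condition number enters the bound.

The case $d=1$ contains hitting set, which accounts for the term $\ln J$. We do not know whether the linear dependence on $d$ is optimal, but some dependence is necessary.

**Proposition 10** *Let $C>0$ be any constant, and let $d$ be part of the input. For the c-criterion $\Phi(M)=\max\{\lambda:M\succeq\lambda e_0e_0^\top\}$, where $e_0$ is a coordinate vector, it is NP-hard to distinguish whether some $k$ experiments have positive worst-case value, or every set of at most $k(\ln J)^C$ experiments has worst-case value zero.*

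### 7.3 Non-uniform Observation Costs

Theorem 6 also holds with additive costs $c_s>0$ and a budget $B$ in place of $k$. Raise all costs to at least $B/n$, and rescale so that $B/n=1$. Then $c_s\ge1$, and the optimal set costs at most $k:=2n$.

Sample with $w_s/c_s$ in place of $w_s$. The proof of Lemma 3 gives (4.1) for these weights, with cost in place of cardinality. Reweight using $g_s/c_s$. Lemma 5 then bounds the average of $g_s^t$ by $6\gamma c_s$, and the proof of Theorem 6 is otherwise unchanged.

## 8 Related Work

### 8.1 Submodular and Approximately Submodular Selection

Krause et al. (2008) introduced the bicriterion view taken here, and their Section 9.2 proposes generating worst-case objectives one at a time. Their theorem covers arbitrary integer-valued monotone submodular functions with no error in the objective, so neither result contains the other.

Guarantees for non-submodular objectives typically involve a submodularity ratio, a curvature or a leverage score (Bian et al., 2017; Mussmann, 2026). Bhargav et al. (2024, 2025) take this approach to selecting sources for hypothesis testing with misclassification penalties. Such guarantees can become arbitrarily weak. We know of no earlier logarithmic guarantee for the minimax risk of a fixed set under arbitrary likelihoods and bounded losses.

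### 8.2 Sequential Decision Making

Golovin et al. (2010) and Chen et al. (2017) give guarantees for sequential Bayesian test selection. The bound of Chen et al. depends on the noise level. Closest in spirit to our work are Foster et al. (2023), whose Hellinger-based upper and lower bounds for interactive decision making are separated by the logarithm of the number of models. Their learner may adapt, repeat experiments, and randomize after the model is fixed. Here the adversary responds to one fixed set.

### 8.3 Experimental Design

For a single linear model and the usual convex criteria, rounding gives near-optimal designs once $k$ is of order $d/\varepsilon^2$ (Allen-Zhu et al., 2021). This is stronger than Theorem 9 in that setting. Stacking $J$ models, however, raises the dimension to $Jd$, while our bound grows logarithmically in $J$.

### 8.4 Origins of the Techniques

Sampling and reweighting to find an unknown small set is due to Clarkson (1995), and was developed for set cover by Brönnimann and Goodrich (1995). Lemma 3 is a Hellinger analogue of an $\varepsilon$-net. Comparing experiments by simulation goes back to Blackwell (1953) and Le Cam (1964), and Mammen (1986) used it to bound the value of additional observations. Lemma 2 is a form of the Bhattacharyya bound.

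Lemmas 4 and 5 use standard multiplicative-weights arguments (Freund and Schapire, 1999). The proof of Theorem 9 combines a leave-one-out bound on leverage scores, as in Cohen et al. (2015), with the forward and backward martingale argument of Aden-Ali et al. (2023). Lemma 11 is the usual list-decoding argument for Label Cover.

## 9 Conclusions

For finite models with conditionally independent observations and bounded losses, worst-case risk can be approximately optimized at a logarithmic increase in cost, without submodularity. For small fixed $\varepsilon$, the optimal size factor for polynomial-time algorithms is $\Theta(\log m/\varepsilon^2)$, unless NP $\subseteq$ BPP. The same method applies to squared error and to all monotone criteria in linearized design.

Our results are theoretical, and we have not optimized constants. The running time is polynomial in $m$, so large structured state spaces would need efficient inference and an efficient adversary. The right dependence on $d$ in Theorem 9 also remains open.

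## A Proofs

Write $P^\theta_{\mathcal S}$ for the law of $X_{\mathcal S}$ in state $\theta$. Conditional independence gives

$$1-h_{\mathcal S}(\theta,\theta')\le\sum_x\sqrt{P_{\mathcal S}^\theta(x)P_{\mathcal S}^{\theta'}(x)}=\prod_{s\in\mathcal S}\bigl(1-h_s(\theta,\theta')\bigr)\le e^{-h_{\mathcal S}(\theta,\theta')}.\tag{A.1}$$

### A.1 The Algorithm

**[Lemma 1]** Put $\mathcal S=\mathcal B\setminus\mathcal A$. Define two laws $\mu$ and $\mu'$ on tuples $(\theta,X_{\mathcal A},\theta',Z)$. In both, the first three entries are drawn as for the posterior pair. Given these, $Z\sim P_{\mathcal S}^\theta$ under $\mu$, and $Z\sim P_{\mathcal S}^{\theta'}$ under $\mu'$. By (A.1),

$$\|\sqrt\mu-\sqrt{\mu'}\|_2^2\le2\,\mathbb E\,h_{\mathcal S}(\theta,\theta')=2g(\mathcal B).$$

Let $\delta$ be a deterministic Bayes rule for $\mathcal B$, and put $U=L(\theta,\delta(X_{\mathcal A\cap\mathcal B},Z))$. Then $\mathbb E_\mu U=R_{p,L}(\mathcal B)$. Under $\mu'$, the decision is a randomized function of $X_{\mathcal A}$ alone, so $\mathbb E_{\mu'}U\ge R_{p,L}(\mathcal A)$. Since $0\le U\le1$, the triangle inequality gives

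$$\sqrt{\mathbb E_{\mu'}U}=\|\sqrt{U\mu'}\|_2\le\|\sqrt{U\mu}\|_2+\|\sqrt{\mu'}-\sqrt\mu\|_2\le\sqrt{\mathbb E_\mu U}+\sqrt{2g(\mathcal B)}.\qquad\blacksquare$$

**[Lemma 2]** For $a\in\Theta$, put $\alpha_a(x)=p(a)P_{\mathcal A}^a(x)$, and let $\alpha=\sum_a\alpha_a$. Then $\alpha\ge\sqrt{\alpha_a\alpha_b}$ for all $a,b$. Hence

$$\Pr[\theta=a,\theta'=b]=\sum_{x:\alpha(x)>0}\frac{\alpha_a(x)\alpha_b(x)}{\alpha(x)}\le\sum_x\sqrt{\alpha_a(x)\alpha_b(x)}\le\sqrt{p(a)p(b)}\,e^{-h_{\mathcal A}(a,b)}.$$

Multiplying by $e^{h_{\mathcal A}(a,b)}$ and summing gives $\mathbb E\,e^{h_{\mathcal A}}\le\bigl(\sum_a\sqrt{p(a)}\bigr)^2\le m$. ∎

**[Lemma 3]** Fix a pair of states, and put $y_s=Nw_s$. By independence,

$$\mathbb E\exp\Bigl(\tfrac12\sum_{s\notin\mathcal A}y_sh_s-h_{\mathcal A}\Bigr)=\prod_s\Bigl(e^{-y_s}e^{y_sh_s/2}+(1-e^{-y_s})e^{-h_s}\Bigr).$$

Each factor is convex in $h_s$ and equals one at $h_s=0$. At $h_s=1$ it is at most $u+(1-u^2)/2\le1$, where $u=e^{-y_s/2}$. So the expectation is at most one.

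By Markov's inequality and a union bound, with probability at least $3/4$ the exponential is at most $4m^2\le m^4$ for all pairs of states. This is the second part of (4.1). Finally, $\mathbb E|\mathcal A|\le N$, so $|\mathcal A|\le2N$ with probability at least $1/2$. ∎

**[Lemma 4]** Put $\xi'=\xi/3$. We use the following guarantee (Freund and Schapire, 1999): with $K$ experts and payoffs in $[0,1]$, multiplicative weights has average regret at most $\xi'$ after $O(\log(2K)/\xi'^2)$ steps.

For each task $j$, run this procedure with the priors in $\Pi_j$ as experts. At step $i$, let $p_i$ be the current mixture and let $\delta_i$ be its Bayes rule. This rule can be evaluated on any outcome by summing over the $m$ states. By sampling and Hoeffding's inequality, estimate its risk under each expert to within $\xi'$, and use the estimates as payoffs. The payoff of the mixture is then within $\xi'$ of $R_{p_i,L_j}(\mathcal A)$.

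Let $v$ be the largest mixture payoff over all tasks and steps, and let $(p,L)$ be the corresponding scenario. For each task, use the rule that applies a uniformly random $\delta_i$. By the regret bound, the worst-case risk $\bar R$ of these rules is at most $v+2\xi'$. Therefore

$$R(\mathcal A)\le\bar R\le v+2\xi'\le R_{p,L}(\mathcal A)+3\xi'\le R(\mathcal A)+3\xi',$$

which gives all three claims. ∎

**[Lemma 5]** Consider unnormalized weights, initially all one. In each round their sum grows by a factor $1+\sum_sw_s^t\hat g_s^t\le e^{2\gamma}$. Since $1+x\ge2^x$ on $[0,1]$, the final weight of $s$ is at least $2^{\sum_t\hat g_s^t}$. Thus

$$\ln2\cdot\sum_t\hat g_s^t\le\ln n+2\gamma T\le3\gamma T.$$

The average of $g_s^t$ is therefore at most $3\gamma/\ln2+\gamma\le6\gamma$. Summing over $\mathcal B$ gives the second claim. ∎

**[Theorem 6]** Each round takes polynomial time and succeeds with high probability, by Lemmas 3 and 4 and Hoeffding's inequality. Assume that all rounds succeed. Every $\mathcal A_t$ has size at most $2N=960k\ln m/\varepsilon^2$.

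Let $\mathcal A^*$ be optimal. By (4.2) and Lemma 5, some round $t$ has $g^t(\mathcal A^*)\le6k\gamma=\varepsilon^2/8$. Since $R_{p_t,L_t}(\mathcal A^*)\le\mathrm{OPT}_k$, Lemma 1 gives

$$\sqrt{R_{p_t,L_t}(\mathcal A_t)}\le\sqrt{\mathrm{OPT}_k}+\varepsilon/2.$$

The returned set has the smallest estimate, so its risk is at most $R(\mathcal A_t)+2\xi\le R_{p_t,L_t}(\mathcal A_t)+3\xi$. Its decision rules add at most $\xi$. The claim follows because $\sqrt{4\xi}=\varepsilon/2$. ∎

### A.2 Hardness

A *Label Cover* instance consists of a bipartite graph, a probability distribution on its edges, an alphabet $\Sigma$, and a set of satisfying label pairs for each edge. On each edge, a label of the second endpoint is compatible with at most one label of the first. The *value* is the largest probability that a labeling satisfies a random edge.

Dinur and Steurer (2014, Corollary 1.4) prove the following. For every constant $C>0$, it is NP-hard to distinguish value $1$ from value at most $(\log\nu)^{-C}$, on instances of size $\nu$ with $|\Sigma|\le\nu$. Here $\nu$ bounds the numbers of vertices and edges, and we may assume that it is large.

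Let $\omega(v)$ be the probability that a random edge contains $v$, and discard vertices with $\omega(v)=0$. Make $\lceil\nu\omega(v)\rceil$ copies of each vertex $v$, and let $k\le3\nu$ be the total number of copies. A *link* is an edge together with one copy of each endpoint. There are at most $\nu^3$ links.

Let $\mathcal V$ be the set of pairs (copy, label). A set $\mathcal A\subseteq\mathcal V$ *covers* a link if it contains a satisfying pair of labels on the two ends of the link.

**Lemma 11** *If the value is $1$, some set of size $k$ covers every link. If the value is less than $2/\ell^2$ and $|\mathcal A|\le k\ell/6$, some link is not covered by $\mathcal A$ and has at most $\ell$ elements of $\mathcal A$ on its ends.*

**Proof.** For the first claim, give each copy its label in a satisfying labeling.

For the second, choose for each $v$ a copy with the fewest labels in $\mathcal A$, and let $\Lambda_v$ be this list of labels. For a random edge $(u,v)$,

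$$\mathbb E\bigl(|\Lambda_u|+|\Lambda_v|\bigr)=\sum_v\omega(v)|\Lambda_v|\le|\mathcal A|/\nu\le\ell/2.$$

Hence edges of total probability at least $1/2$ have $|\Lambda_u|+|\Lambda_v|\le\ell$. Suppose that for all these edges the link between the chosen copies is covered. Choosing a uniform label from each nonempty list then satisfies each such edge with probability at least $4/\ell^2$. The value is thus at least $2/\ell^2$, a contradiction. ∎

**[Theorem 7]** Fix rationals $q,\eta\in(0,1]$. We show that it is NP-hard to distinguish

$$\mathrm{OPT}_k\le\frac q2(1-\eta)\quad\text{from}\quad R(\mathcal A)\ge\frac q2\Bigl(1-\frac\eta2\Bigr)-o(1)\ \text{ whenever }|\mathcal A|\le\frac{k\ln m}{24q\eta^2},\tag{A.2}$$

where $o(1)$ tends to zero as $\nu\to\infty$. We start from Label Cover with $C=3$.

*States.* Let $W=\{1,2\}\times\Sigma$ be a set of coordinates. We use two sample spaces, each with a uniform seed.

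The first generates pairwise independent bits $(z_i)_{i\in W}$ with mean $q$. To construct it, write $q=q_1/q_2$ and encode the coordinates as distinct binary vectors of length $\lceil\log_2|W|\rceil$. Apply a uniformly random affine function modulo $q_2$, and set $z_i=1$ if its value at $i$ lies in $\{0,\dots,q_1-1\}$. This space has polynomial size. Choose an integer constant $K\ge5$ such that the number of links times the number of these seeds is at most $\nu^K$.

The second generates signs $(\sigma_i)_{i\in W}$ with

$$\Bigl|\mathbb E\prod_{i\in S}\sigma_i\Bigr|\le\lambda:=\nu^{-K-1}\qquad\text{for all nonempty }S\subseteq W.$$

Alon et al. (1992) construct such a space of size $O((|W|/\lambda)^2)$, in time polynomial in that size.

A state consists of a link and one seed from each space. Thus $m=O(\nu^{3K+4})$, so $m\le\nu^{4K}$ for large $\nu$. For each link $e$, the prior $p_e$ is uniform on the states with link $e$.

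*Observations and loss.* Every observation reveals the link $e$. If its copy is end $b\in\{1,2\}$ of $e$ and its label is $a$, it also reports a sign with mean $\eta z_i\sigma_i$, where $i=(b,a)$.

A decision consists of labels $a_1,a_2$ and signs $y_1,y_2$. The loss is $1$ if the labels do not satisfy $e$. Otherwise, with $i_b=(b,a_b)$, the loss is

$$\tfrac12\sum_{b=1}^2\mathbf 1[z_{i_b}\sigma_{i_b}=-y_b].$$

The whole construction takes deterministic polynomial time.

*Completeness.* Select $k$ observations covering every link. On seeing $e$, name its covering labels and use their reported signs as $y_1,y_2$. In any state, the $b$th indicator has mean $z_{i_b}(1-\eta)/2$. The risk under every $p_e$ is therefore $q(1-\eta)/2$.

*Soundness.* Put $\ell=K\ln\nu/(q\eta^2)$. A set $\mathcal A$ as in (A.2) has size at most $k\ell/6$, and $(\log\nu)^{-3}<2/\ell^2$ for large $\nu$. Lemma 11 gives an uncovered link $e$ whose set $I\subseteq W$ of observed coordinates has $|I|\le\ell$. We bound the Bayes risk under $p_e$.

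If $e$ has no satisfying pair, this risk is $1$. Otherwise, take a deterministic Bayes rule that always names a satisfying pair. It is a function of the reported signs $x\in\{\pm1\}^I$. Since $e$ is uncovered, at least one of $i_1(x),i_2(x)$ lies outside $I$.

Fix $z$. For $i\in W$ and $y\in\{\pm1\}$, define

$$\varphi_{i,y}(x)=\mathbb E_\sigma\Bigl[z_i\,\frac{1-y\sigma_i}{2}\prod_{i'\in I}(1+\eta z_{i'}\sigma_{i'}x_{i'})\Bigr].$$

With $x$ uniform on $\{\pm1\}^I$, the risk of the rule given $z$ is

$$\mathbb E_x\ \tfrac12\sum_{b=1}^2\varphi_{i_b(x),y_b(x)}(x).\tag{A.3}$$

Suppose first that the signs $\sigma_i$ were independent and uniform. Then $\varphi_{i,y}$ would equal

$$\varphi^0_{i,y}(x)=\begin{cases}z_i(1-\eta yx_i)/2,&i\in I,\\ z_i/2,&i\notin I.\end{cases}$$

The rule does not depend on $z$. Averaging (A.3) over $z$, its risk would be at least

$$\tfrac12\Bigl(\frac q2(1-\eta)+\frac q2\Bigr)=\frac q2\Bigl(1-\frac\eta2\Bigr).$$

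It remains to compare the two distributions of signs. Let $I_z=\{i\in I:z_i=1\}$. By pairwise independence and Chebyshev's inequality, $|I_z|>2q\ell$ has probability at most $1/(q\ell)$. These values of $z$ change the risk by at most $1/(q\ell)$.

For any other $z$, expand $\Delta_{i,y}=\varphi_{i,y}-\varphi^0_{i,y}$ in the monomials $\prod_{i'\in S}x_{i'}$. Only sets $S\subseteq I_z$ occur, and the coefficient of $S$ has absolute value at most $\lambda\eta^{|S|}$. By orthonormality,

$$\mathbb E_x\Delta_{i,y}(x)^2\le\lambda^2(1+\eta^2)^{|I_z|}\le\lambda^2e^{2q\eta^2\ell}=\nu^{-2}.$$

There are at most $4\nu$ pairs $(i,y)$, so $\mathbb E_x\max_{i,y}|\Delta_{i,y}(x)|\le2/\sqrt\nu$. This bounds the change in (A.3). The total error is at most $1/(q\ell)+2/\sqrt\nu=o(1)$, which proves (A.2).

*Choice of parameters.* For (a), put $r=\rho^2$ and $r'=(\rho+2\varepsilon)^2\le1/4$, and choose

$$q=4r'-2r,\qquad\eta=4(r'-r)/q.$$

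Both lie in $(0,1]$, and the two risk levels in (A.2) become $r$ and $r'-o(1)$. Since $q\ge2r'$ and $r'-r\le4\varepsilon\sqrt{r'}$, we have $q\eta^2\le128\varepsilon^2$. So (a) holds with $c=1/3072$.

For (b), take $q=1$ and $\eta=5\varepsilon$. For (c), take $q=5\varepsilon$ and $\eta=1$. In both cases the gap in (A.2) is $5\varepsilon/4-o(1)$, and the completeness bound holds in every individual state. Replacing the priors $p_e$ by all point masses therefore preserves completeness, and it cannot decrease $R(\mathcal A)$. This proves (b) and (c) with the same $c$. ∎

### A.3 Extensions

**[Theorem 8]** Fix $\mathcal A$ and a scenario with prior $p$ and target $f$, and write $R_p$ for its Bayes risk. Let $\bar f=\mathbb E[f(\theta)\mid X_{\mathcal A}]$ and $U=\|f(\theta)-\bar f\|^2\le1$, so that $\mathbb EU=R_p(\mathcal A)$. We use the residuals

$$g_s=\frac{\mathbb E[(U+\beta)h_s(\theta,\theta')]}{\mathbb EU+\beta}\ \text{ for }s\notin\mathcal A,\qquad g_s=0\ \text{ for }s\in\mathcal A.$$

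For $s\notin\mathcal A$, this is the mean of $h_s$ under a law whose density with respect to the original law is at most $2/\beta$. Under that law, Lemma 2 and Jensen's inequality bound the mean of $h_{\mathcal A}$ by $\ln(2m/\beta)$. Thus (4.1) implies

$$\sum_sw_sg_s\le10\ln(2m/\beta)/N.\tag{A.4}$$

Next we prove a replacement for Lemma 1. Let $\mathcal S=\mathcal B\setminus\mathcal A$, and condition on $X_{\mathcal A}$. Write $\mathbb E'$ for expectation under the posterior, $Q_\theta=P_{\mathcal S}^\theta$ and $Q=\mathbb E'Q_\theta$. Observing $\mathcal S$ lowers the expected posterior variance by

$$\sum_{x:Q(x)>0}\frac{\bigl\|\mathbb E'[(f(\theta)-\bar f)(Q_\theta(x)-Q(x))]\bigr\|^2}{Q(x)},$$

where we used $\mathbb E'[f(\theta)-\bar f]=0$. Factor $Q_\theta-Q=(\sqrt{Q_\theta}-\sqrt Q)(\sqrt{Q_\theta}+\sqrt Q)$, and note that $\mathbb E'(\sqrt{Q_\theta}+\sqrt Q)^2\le4Q$. By Cauchy–Schwarz, the decrease is at most

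$$4\,\mathbb E'\bigl[U\,\|\sqrt{Q_\theta}-\sqrt Q\|_2^2\bigr]\le8\,\mathbb E'\bigl[U\,h_{\mathcal S}(\theta,\theta')\bigr].$$

The last step uses $\sqrt Q\ge\mathbb E'\sqrt{Q_{\theta'}}$ and (A.1). Averaging over $X_{\mathcal A}$ and using $R_p(\mathcal A\cup\mathcal B)\le R_p(\mathcal B)$, we get

$$\bigl(1-8g(\mathcal B)\bigr)\bigl(R_p(\mathcal A)+\beta\bigr)\le R_p(\mathcal B)+\beta.\tag{A.5}$$

Run Algorithm 1 with these residuals and with $\gamma=\varepsilon/(192k)$, $N=10\ln(2m/\beta)/\gamma$ and $\xi=\beta/8$. Lemma 4 still applies, with posterior means as Bayes rules. Each residual is a ratio of bounded means with denominator at least $\beta$, so it can be estimated in the stated time.

By (A.4) and Lemma 5, some round has $8g^t(\mathcal A^*)\le\varepsilon/4$. Since $(1-\varepsilon/4)^{-1}\le1+\varepsilon/2$, inequality (A.5) bounds the Bayes risk in that round by $(1+\varepsilon/2)\mathrm{OPT}_k+\beta/2$. As in Theorem 6, the estimation errors add at most $4\xi=\beta/2$. ∎

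**[Theorem 9]** Fix a model and drop the index $j$. For $s\in\mathcal A$, put $g_s(\mathcal A)=0$. Otherwise, let $g_s(\mathcal A)$ be the least $\lambda\ge0$ with $M_s\preceq\lambda M(\mathcal A\cup\{s\})$. These residuals lie in $[0,1]$ and do not increase as $\mathcal A$ grows. With $+$ denoting the pseudoinverse,

$$\sum_{s\in\mathcal A}g_s(\mathcal A\setminus\{s\})\le\sum_{s\in\mathcal A}\operatorname{tr}\bigl(M(\mathcal A)^+M_s\bigr)\le d.\tag{A.6}$$

For $s\in\mathcal B\setminus\mathcal A$ we have $M_s\preceq g_s(\mathcal A)M(\mathcal A\cup\mathcal B)$. Summing over these $s$ shows that

$$\sum_{s\in\mathcal B}g_s(\mathcal A)\le\varepsilon\quad\Longrightarrow\quad M(\mathcal A)\succeq(1-\varepsilon)M(\mathcal A\cup\mathcal B)\succeq(1-\varepsilon)M(\mathcal B).\tag{A.7}$$

Given $w$ and an integer $N\ge1$, draw $s_1,\dots,s_{2N}$ independently from $w$. Define

$$\mathcal S_i=\{s_1,\dots,s_i\},\qquad G_i=\sum_sw_sg_s(\mathcal S_i),\qquad Y_i=g_{s_i}(\mathcal S_{i-1}),\qquad Y=\sum_{i=N+1}^{2N}Y_i.$$

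Given the earlier draws, $Y_i$ has mean $G_{i-1}$. Since $2^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $2^{-Y_i}e^{G_{i-1}/2}$ is at most one. Multiplying these factors and using $G_{i-1}\ge G_{2N}$ gives

$$\mathbb E\bigl[2^{-Y}e^{NG_{2N}/2}\bigr]\le1.$$

Now condition instead on the multiset of the first $i$ draws and on all later draws. This determines $Y_{i+1},\dots,Y_{2N}$, while $s_i$ is a uniform element of the multiset. Elements that occur more than once give $Y_i=0$. By (A.6), the conditional mean of $Y_i$ is therefore at most $d/i$. Apply this for $i=N+1,\dots,2N$ in turn, using $2^y\le1+y$ on $[0,1]$. We obtain

$$\mathbb E\,2^Y\le(1+d/N)^N\le e^d.$$

By Cauchy–Schwarz, $\mathbb E\,e^{NG_{2N}/4}\le e^{d/2}$. By Markov's inequality and a union bound, with probability at least $1/2$ all $J$ models satisfy

$$G_{2N}\le\gamma:=\frac{2d+4\ln(2J)}{N}.\tag{A.8}$$

Choose the smallest integer $N$ with $6k\gamma\le\varepsilon$, and modify Algorithm 1 as follows. In each round, sample $\mathcal A_t=\mathcal S_{2N}$ until (A.8) holds for every model. Let $j_t$ minimize $\Phi_j(M_j(\mathcal A_t)/(1-\varepsilon))$, and reweight using the residuals of model $j_t$. Return the set for which this minimum is largest.

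Let $\mathcal B$ be optimal. By Lemma 5 and (A.7), some round has $M_{j_t}(\mathcal A_t)/(1-\varepsilon)\succeq M_{j_t}(\mathcal B)$. By monotonicity, the minimum in that round is at least $\Phi_{j_t}(M_{j_t}(\mathcal B))\ge\min_j\Phi_j(M_j(\mathcal B))$. ∎

**[Proposition 10]** Use the observations of Lemma 11, with one model per link, so $J\le\nu^3$. Each model has coordinate vectors $e_0$ and $(e_a)_{a\in\Sigma}$. Each information matrix has the form $uu^\top$. Label $a$ on the first end of the link has $u=e_a$. A label on the second end that is compatible with $a$ has $u=e_0+e_a$. All other observations have $u=0$.

The criterion is positive exactly when the selected vectors span $e_0$, which happens exactly when the link is covered. Apply Lemma 11 with $\ell=6(3\ln\nu)^C$, starting from Label Cover with soundness $(\log\nu)^{-2C-1}$. ∎
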